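# A SHARP ERROR BOUND CONDITION FOR THE BILEVEL BUNDLE METHOD WITH A WEAKLY CONVEX UPPER LEVEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solodov's bundle method minimizes a convex function $f_1$ over the minimizers of a convex function $f_2$ on $\mathbb R^n$ by taking one descent step for $\sigma_kf_1+f_2$ and then lowering $\sigma_k$. It needs no regularity of $f_2$. We study how much regularity is needed when $f_1$ is only weakly convex and is convexified around the current iterate. If $f_2$ has an error bound with modulus $\omega$ and $\int_0^1\omega(t)\,dt/t<\infty$, then on every bounded run the values of $f_1$ converge and all accumulation points are stationary. For $n\ge4$, with weights $\sigma_0(k+1)^{-\alpha}$, $0<\alpha\le1$, and tolerances of the same order, this condition is sharp among slowly varying moduli. For each such modulus with a divergent integral, we construct a concave quadratic $f_1$ and a smooth convex $f_2$ satisfying the error bound for which every run started in a prescribed ball accumulates on a whole segment of nonstationary points. If no error bound is prescribed, such an example exists for every admissible sequence of weights. For $n\le3$, the positive result needs no error bound.

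**Key words.** bilevel optimization, bundle methods, penalty methods, weak convexity, error bounds

**AMS subject classifications.** 90C26, 90C30, 65K05

## 1. Introduction.

We study the problem

$$
\text{minimize } f_1(x)\quad\text{subject to}\quad x\in S=\arg\min\{f_2(x)\mid x\in\mathbb R^n\},\tag{1.1}
$$

where $f_2:\mathbb R^n\to\mathbb R$ is convex and $S\neq\emptyset$. We normalize $\min f_2=0$. The function $f_1:\mathbb R^n\to\mathbb R$ is *$\rho$-weakly convex*, meaning that $f_1+\frac\rho2\|\cdot\|^2$ is convex. A point $x\in S$ is *stationary* if $0\in\partial f_1(x)+N_S(x)$.

For convex $f_1$, Solodov [15] solved (1.1) by an explicit method based on the functions $F_\sigma=\sigma f_1+f_2$. The method takes a single serious bundle step for $F_{\sigma_k}$ and passes to the next weight, where

$$
0<\sigma_{k+1}\le\sigma_k,\qquad \sigma_k\to0,\qquad \sum_k\sigma_k=+\infty.\tag{1.2}
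$$

If $f_1$ is bounded below and the solution set is nonempty and bounded, all accumulation points are solutions. Two features stand out: no subproblem is solved to a prescribed accuracy, and no constraint qualification or error bound is assumed.

The classical penalty method keeps the second feature without convexity of $f_1$. If $\operatorname{dist}(0,\partial F_{\sigma_k}(x^k))=o(\sigma_k)$, then every accumulation point of $\{x^k\}$ is stationary. One might therefore expect the same of the one-step method. We show that this is false, and we identify the missing assumption.

A *modulus* is a nondecreasing function $\omega:\mathbb R_+\to\mathbb R_+$ that is positive on $(0,\infty)$ and tends to zero at zero. It is *slowly varying* if $\omega(2t)/\omega(t)\to1$ as $t\to0$. We say that $f_2$ has an *error bound with modulus $\omega$* if for every bounded set $X$ there is $C$ such that

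$$
\operatorname{dist}(x,S)\le C\,\omega(f_2(x))\quad\text{for all }x\in X.\tag{1.3}
$$

The relevant requirement turns out to be the Dini condition

$$
\int_0^1\frac{\omega(t)}t\,dt<+\infty.\tag{1.4}
$$

Under (1.3) and (1.4), every bounded run has convergent values of $f_1$ and only stationary accumulation points (Theorem 3.2). For $n\le3$, this holds without any error bound (Theorem 3.4).

Our main result, Theorem 4.1, is the converse. For $n\ge4$ and any weights satisfying (1.2), both conclusions fail for some concave quadratic $f_1$ and some convex $f_2$ with Lipschitz gradient. They fail for every starting point in a prescribed ball and every way of computing the descent steps. Since (1.2) allows repeated weights, prescribing more steps per weight does not help.

For $\sigma_k=\sigma_0(k+1)^{-\alpha}$ with $0<\alpha\le1$, and tolerances $\beta_k=O(\sigma_k)$ in the safeguard of the method, the example can be made to satisfy (1.3) with *any* slowly varying modulus that violates (1.4). These weights include the choice $\sigma_0/(k+1)$ of [15]. In particular, in this setting the modulus $(\log(1/t))^{-a}$ suffices exactly when $a>1$.

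We now place these results in the literature. The convex theory of slowly vanishing weights includes the implicit schemes of [4, 5] and the gradient scheme of [14]. For smooth nonconvex $f_1$, a conditional gradient method is analyzed in [10] and a two-loop regularization method in [13]. The asymptotic result of [13] is that a stationarity residual has lower limit zero, and its rates use Hölderian error bounds. For a related single-loop smoothing method, Tao [16] constructs nonconvergent iterates, all of whose accumulation points are stationary. The integral in (1.4) appears in [3] in a sufficient condition for a convex function to satisfy the Kurdyka–Łojasiewicz inequality. We know of no earlier result showing that it governs stationarity for a penalty method.

The closest construction is due to Ríos-Zertuche [12]. There, a subgradient sequence for a Lipschitz function climbs an arc of critical points of Whitney's type [17] and returns along a noncritical path. We borrow this shape of the limit set. In [12], the function is fitted to one prescribed sequence, which need not descend. Here every move passes a descent test, the only nonconvex ingredient is a quadratic, and a single convex penalty of prescribed growth has to steer all runs. The change between dimensions three and four has the same origin as in Ferry's results on critical values of distance functions [8]. For the positive results we use Moreau envelopes as in [6], and a Sard-type argument of the kind found in [7].

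Our notation is as follows. We write $P_A$ for the projection onto a closed convex set $A$, $N_A$ for its normal cone, and $\partial_\varepsilon$ for the $\varepsilon$-subdifferential of a convex function. We set $\partial f_1(x)=\partial(f_1+\frac\rho2\|\cdot\|^2)(x)-\rho x$. The letters $c$ and $C$ denote positive constants that may change between occurrences.

## 2. The algorithm.

As in nonconvex bundle methods such as [9], we convexify around the current iterate:

$$
G_k(x)=F_{\sigma_k}(x)+\frac{\rho\sigma_k}2\|x-x^k\|^2 .
$$

We state only the outer iteration, so that the results do not depend on how the bundle is managed.

**Algorithm 2.1.** Choose $m\in(0,1)$, $0<\hat\mu\le\bar\mu$, weights satisfying (1.2), positive tolerances $\beta_k\to0$, and $x^0\in\mathbb R^n$. At iteration $k$, find $\mu_k\in[\hat\mu,\bar\mu]$, $\hat\varepsilon_k\ge0$, and $\hat g^k\in\partial_{\hat\varepsilon_k}G_k(x^k)$ for which one of the following steps can be taken.

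*Serious step.* Set $x^{k+1}=x^k-\hat g^k/\mu_k$ and $\delta_k=\hat\varepsilon_k+\|\hat g^k\|^2/(2\mu_k)$, provided that

$$
G_k(x^{k+1})\le G_k(x^k)-m\delta_k.\tag{2.1}
$$

*Idle step.* Set $x^{k+1}=x^k$ and $\delta_k=0$, provided that

$$
\max\{\hat\varepsilon_k,\|\hat g^k\|\}\le\beta_k\sigma_k.\tag{2.2}
$$

A *run* is any sequence $\{x^k\}$ obtained in this way.

For $\rho=0$, (2.1) and (2.2) are the tests (2.10) and (2.11) of [15]. In general, $G_k$ differs from $\sigma_k(f_1+\frac\rho2\|\cdot\|^2)+f_2$ by an affine function. Cutting planes can therefore be stored and reweighted as in [15], and finitely many null steps produce one of the two outcomes [15, Proposition 3.1]. An exact proximal step for $G_k$ is also a serious step. So is the gradient step $x^k-\nabla F_{\sigma_k}(x^k)/\mu_k$ when $\nabla G_k$ is $\mu_k$-Lipschitz.

Put $\tau_k=\sigma_k/\mu_k$ and

$$
H_k(z)=\frac{G_k(z)-G_k(x^k)}{\sigma_k}=f_1(z)-f_1(x^k)+\frac\rho2\|z-x^k\|^2+\frac{f_2(z)-f_2(x^k)}{\sigma_k}.
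$$

The next lemma adapts two estimates from [15].

**Lemma 2.1.** *For every run and every $z\in\mathbb R^n$,*

$$
\tfrac12\|x^{k+1}-z\|^2\le\tfrac12\|x^k-z\|^2+\tau_k\big(H_k(z)+\beta_k(1+\|z-x^k\|)\big)+\delta_k/\hat\mu,\tag{2.3}
$$

*and the term with $\beta_k$ can be omitted at serious steps. If $f_1(x^k)\ge-B$ for all $k$, then $W_k=f_2(x^k)+\sigma_k(f_1(x^k)+B)$ satisfies*

$$
0\le f_2(x^{k+1})\le W_{k+1}\le W_k-m\delta_k.\tag{2.4}
$$

*Proof.* We have

$$
\langle\hat g^k,z-x^k\rangle\le\sigma_kH_k(z)+\hat\varepsilon_k.\tag{2.5}
$$

At a serious step, (2.3) follows by expanding the square and using (2.5). At an idle step, (2.2) and (2.5) show that the coefficient of $\tau_k$ is nonnegative. Finally, $F_{\sigma_k}(x^{k+1})\le F_{\sigma_k}(x^k)-m\delta_k$ and $\sigma_{k+1}\le\sigma_k$ give (2.4). ∎

By (2.4), every run is bounded if $f_1$ is bounded below and $S$ is bounded.

## 3. Convergence analysis.

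Let $\lambda=\rho+1$, and for $\sigma>0$ define

$$
\Phi_\sigma(x)=\min_z\Big\{f_1(z)+\frac{f_2(z)}\sigma+\frac\lambda2\|z-x\|^2\Big\},\qquad
\Phi_0(x)=\min_{z\in S}\Big\{f_1(z)+\frac\lambda2\|z-x\|^2\Big\}.
$$

These problems are strongly convex; denote their solutions by $z_\sigma(x)$, $\sigma\ge0$. The function $\Phi_0$ is continuous and $\Phi_\sigma\le\Phi_0$. As $f_2\ge0$, it follows that $z_\sigma(x)$ is bounded uniformly in $\sigma$ when $x$ ranges over a bounded set.

The continuous function $\varphi=f_1-\Phi_0$ is nonnegative on $S$. A point $x\in S$ is stationary exactly when $\varphi(x)=0$.

**Proposition 3.1.** *For a bounded run, $\sum_k\delta_k<\infty$, $\|x^{k+1}-x^k\|\to0$, and all accumulation points lie in $S$. At least one of them is stationary. If $\{\Phi_0(x^k)\}$ converges, then all of them are stationary and $\{f_1(x^k)\}$ converges.*

*Proof.* Summability follows from (2.4). Together with (2.2), it gives $\hat g^k\to0$ and $\hat\varepsilon_k\to0$, so the steps tend to zero. Taking $z\in S$ in (2.5) gives $f_2(x^k)\to0$.

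For $z=z_0(x^k)$ we have $H_k(z)\le-\varphi(x^k)$. Using this $z$ as a trial point for $\Phi_0(x^{k+1})$, we obtain from (2.3) that

$$
\Phi_0(x^{k+1})\le\Phi_0(x^k)-\lambda\tau_k\big(\varphi(x^k)-C\beta_k\big)+\lambda\delta_k/\hat\mu,\tag{3.1}
$$

where $C\beta_k$ can be omitted at serious steps.

Let $\bar x$ be a nonstationary accumulation point. Then $\varphi\ge2c>0$ on a ball of some radius $r$ around $\bar x$. Since $\bar x\in S$, (2.3) gives a constant $C_1$ such that

$$
\|x^{k+1}-\bar x\|^2\le\|x^k-\bar x\|^2+C_1\tau_k+2\delta_k/\hat\mu.
$$

Let $T=r^2/(2C_1)$. Take $k'$ large with $x^{k'}$ close to $\bar x$, and let $k''$ be the first index with $\sum_{k'\le k<k''}\tau_k\ge T$. The iterates with $k'\le k<k''$ lie in the ball, so (3.1) yields

$$
\Phi_0(x^{k''})\le\Phi_0(x^{k'})-\lambda cT+o(1).
$$

Hence $\liminf_k\Phi_0(x^k)<\Phi_0(\bar x)$. Thus every accumulation point at which $\Phi_0$ equals this lower limit is stationary. The remaining claims follow, because $f_1=\Phi_0$ at stationary points. ∎

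Up to a summable error, a descent step does not increase $\Phi_{\sigma_k}$. Lowering the weight can increase it, and (1.4) bounds the total increase.

**Theorem 3.2.** *Suppose that $f_2$ has the error bound (1.3) with a modulus satisfying (1.4). Then, for every bounded run, $\{f_1(x^k)\}$ converges and all accumulation points are stationary.*

*Proof.* For $z=z_{\sigma_k}(x^k)$ we have $H_k(z)\le0$. As in (3.1),

$$
\Phi_{\sigma_k}(x^{k+1})\le\Phi_{\sigma_k}(x^k)+\lambda\delta_k/\hat\mu\tag{3.2}
$$

at serious steps. At idle steps, (3.2) is trivial.

Let $x$ range over a bounded set containing the run, and let $z=z_t(x)$ with $t>0$. Comparing $z$ with $P_S(z)$ and using the local Lipschitz continuity of $f_1$, we get

$$
f_2(z)/t\le C\operatorname{dist}(z,S),\qquad 0\le\Phi_0(x)-\Phi_t(x)\le C\operatorname{dist}(z,S).
$$

The first inequality gives $f_2(z)\le Ct$. Applying (1.3) and substituting back,

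$$
f_2(z_t(x))\le Ct\,\omega(Ct),\qquad 0\le\Phi_0(x)-\Phi_t(x)\le C\omega(Ct).\tag{3.3}
$$

As a function of $1/t$, the value $\Phi_t(x)$ is concave with supergradient $f_2(z_t(x))$. Therefore

$$
\Phi_{\sigma_{k+1}}(x)-\Phi_{\sigma_k}(x)=\int_{\sigma_{k+1}}^{\sigma_k}\frac{f_2(z_t(x))}{t^2}\,dt\le C\int_{\sigma_{k+1}}^{\sigma_k}\frac{\omega(Ct)}t\,dt.
$$

By (1.4) and (3.2), the positive increments of the bounded sequence $\{\Phi_{\sigma_k}(x^k)\}$ are summable, so it converges. By (3.3), so does $\{\Phi_0(x^k)\}$, and Proposition 3.1 applies. ∎

In low dimension, the error bound can be replaced by a Sard-type property. The density argument below is classical; compare [2].

**Lemma 3.3.** *If $n\le3$ and $Z$ is a compact set of stationary points on the boundary of $S$, then $f_1(Z)$ has measure zero.*

*Proof.* A stationary point $x$ minimizes $f_1+\frac\rho2\|\cdot-x\|^2$ over $S$. Hence $|f_1(x)-f_1(y)|\le\frac\rho2\|x-y\|^2$ on $Z$. Following normal rays, we see that $Z$ lies in the image of the surface of a large cube under the nonexpansive map $P_S$. Treating each face separately, it suffices to prove the following: if $Y\subset\mathbb R^2$ is compact and $|\phi(x)-\phi(y)|\le C\|x-y\|^2$ on $Y$, then $\phi(Y)$ is null.

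Covering by squares shows that $\phi$ maps null sets to null sets. Let $x$ be a density point of $Y$ and $M$ a positive integer. If $y\in Y$ is close enough to $x$, every point of $[x,y]$ is within $\|x-y\|/M$ of $Y$. We can then join $x$ to $y$ in $Y$ by $M$ steps of length at most $3\|x-y\|/M$, which gives $|\phi(x)-\phi(y)|\le9C\|x-y\|^2/M$.

So the part of $Y$ within distance $r$ of $x$ has an image of diameter $o(r^2)$. Given $\eta>0$, Vitali's theorem covers almost all of $Y$ by disjoint discs of radii $r_i\le1$ whose images have diameters at most $\eta r_i^2$. Thus $\phi(Y)$ has measure $O(\eta)$. ∎

**Theorem 3.4.** *If $n\le3$, the conclusion of Theorem 3.2 holds without any error bound.*

*Proof.* Suppose that $\{\Phi_0(x^k)\}$ does not converge. Let $Z$ be the compact set of stationary accumulation points on the boundary of $S$. By Lemma 3.3, some nondegenerate closed interval $I$, strictly between the lower and upper limits of $\Phi_0(x^k)$, is disjoint from $\Phi_0(Z)=f_1(Z)$.

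We claim that $\varphi(x^k)\ge0$ for all large $k$ with $\Phi_0(x^k)\in I$. Otherwise, a subsequence of such iterates with $\varphi(x^k)<0$, and hence outside $S$, would converge to a point of $Z$ with value in $I$.

For these $k$, (3.1) gives $\Phi_0(x^{k+1})\le\Phi_0(x^k)+\lambda\delta_k/\hat\mu$, idle steps being trivial. Since $\sum_k\delta_k<\infty$ and the increments of $\Phi_0(x^k)$ tend to zero, $I$ can be crossed upward only finitely often. This contradicts the choice of $I$, and Proposition 3.1 applies. ∎

## 4. Sharpness of the assumptions.

**Theorem 4.1.** *Let $n\ge4$, $\rho=1$, and $R>0$, and fix the parameters $m,\hat\mu,\bar\mu,\{\sigma_k\},\{\beta_k\}$ of Algorithm 2.1. There exist a concave quadratic, $1$-weakly convex function $f_1$, a coercive convex function $f_2$ with $1$-Lipschitz gradient, and a closed curve $\Gamma\subset S$ such that the following hold.*

(i) *Every run with $\|x^0\|\le R$ is bounded, and its set of accumulation points is $\Gamma$.*

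(ii) *We have $f_1(\Gamma)=[0,\frac12]$, and $\Gamma$ contains an open segment of nonstationary points.*

(iii) *If $\sigma_k=\sigma_0(k+1)^{-\alpha}$ with $0<\alpha\le1$, $\beta_k=O(\sigma_k)$, and $\omega$ is any slowly varying modulus violating (1.4), then $f_2$ can also be chosen to satisfy (1.3).*

The curve $\Gamma$ will consist of an arc of stationary points along which $f_1$ rises, and a segment along which it falls. Just outside $S$ we place a sequence of points and segments that spirals toward $\Gamma$. Each is assigned a small cost in $f_2$. As the weight decreases, they become too expensive one after another, and the iterates are passed along the spiral. At distance about $\varepsilon$ from $S$, a bounded number of halvings of the weight raises $f_1$ by about $\varepsilon$. This is what produces the integral in (1.4).

We work in $\mathbb R^4$. For $n>4$, append zero coordinates to all points constructed below; the proof is unchanged.

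We use the following case of a theorem of Assouad [1, Proposition 4.4]: *there is a map $\xi:[0,1]\to\mathbb R^3$ with $c|s-t|\le\|\xi(s)-\xi(t)\|^2\le C|s-t|$ for all $s,t$.*

**Lemma 4.2.** *There exist $w:[0,1]\to\mathbb R^3$, a unit vector $e$, and $\kappa\in(0,\frac16)$ such that*

(a) *$w(0)=e$, $w(1)=0$, and $\|w(s)-w(t)\|^2\le C|s-t|$;*

(b) *$\|w(s)-w(t)\|^2\ge2|s-t|$ whenever $|s-t|\le1-\kappa$;*

(c) *$\langle e,w(t)\rangle\ge1+\sqrt t$ for $t\le2\kappa$, and $\langle e,w(s)\rangle\le-\sqrt{1-s}$ for $s\ge1-2\kappa$.*

*Proof.* Pass to a subarc of $\xi$ whose endpoints realize the diameter, and rescale. We may then assume that $\xi(0)=0$, $\xi(1)=(1,0,0)$, and the diameter is $1$. Consequently $|\xi_2|\le1$, and $0<\xi_1<1$ on $(0,1)$. Put $e=(0,1,0)$ and

$$
w_0=\big((2+\xi_2)\cos2\pi\xi_1-2,\ (2+\xi_2)\sin2\pi\xi_1,\ \xi_3\big).
$$

This curve is injective except that $w_0(0)=w_0(1)=0$. For small $\kappa$, the function $\langle e,w_0\rangle$ is nonnegative on $[0,2\kappa]$ and nonpositive on $[1-2\kappa,1]$. Since $w_0$ is the image of $\xi$ under a local diffeomorphism, compactness gives $\|w_0(s)-w_0(t)\|^2\ge c|s-t|$ for $|s-t|\le1-\kappa$.

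Let $\phi$ be the continuous function equal to $1+\sqrt t$ on $[0,\frac13]$, equal to $-\sqrt{1-t}$ on $[\frac23,1]$, and affine in between. It is $\frac12$-Hölder, so $w=Lw_0+\phi e$ has the required properties for large $L$. ∎

Write $x=(x',x_4)$ with $x'\in\mathbb R^3$. For a constant $\Lambda\ge1$, put

$$
h(x)=\Lambda x_4,\qquad \nu=(0,0,0,1/\Lambda),\qquad f_1(x)=h(x)-\tfrac12\|x'\|^2 .
$$

We say that $x+t\nu$ lies *above* $x$ if $t\ge0$. Define

$$
D(z,x)=\langle\nabla f_1(z),x-z\rangle=h(x)-h(z)-\langle z',x'-z'\rangle=f_1(x)-f_1(z)+\tfrac12\|x'-z'\|^2.\tag{4.1}
$$

Let $\gamma(s)$ be the point with first three coordinates $w(s)$ and with $f_1(\gamma(s))=s/2$. Set

$$
q=\gamma(0),\qquad p=\gamma(1),\qquad \Gamma=\gamma([0,1])\cup[p,q],\qquad S=\operatorname{conv}\Gamma .
$$

The function $f_2$ will have this $S$ as its set of minimizers. On $[p,q]$ we have $h=\frac12$. At $x=p+t(q-p)$ this gives $f_1(x)=(1-t^2)/2$ and $D(x,q)=-t(1-t)$, which proves (ii).

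By Lemma 4.2, the function $\psi(s,t)=D(\gamma(s),\gamma(t))=\frac12(t-s)+\frac12\|w(s)-w(t)\|^2$ satisfies

$$
\psi(s,t)\ge
\begin{cases}
\max\{\frac14\|w(s)-w(t)\|^2,\ \frac12|s-t|\}&\text{if }s-t\le1-\kappa,\\[2pt]
\sqrt t+\sqrt{1-s}&\text{if }s-t>1-\kappa .
\end{cases}\tag{4.2}
$$

The diameter of $S-[0,2\Lambda]\nu$ has an upper bound $R_0\ge1$ independent of $\Lambda$. Fix $\Lambda$ to be a power of $4$ with $\Lambda\ge8R_0(R_0+1)$. Then fix a power $c_0$ of $\frac12$ so small that $c_0\Lambda\le\kappa$ and

$$
\|w(s)-w(t)\|^2\le\min\{\varepsilon,1\}\quad\text{whenever }|s-t|\le c_0\varepsilon,\ \ 0<\varepsilon\le\Lambda .
$$

We next define the spiral. Its data are an integer $N_0\ge2$, to be fixed later, and a positive nonincreasing sequence $\{\omega_b\}_{b\ge0}$ with

$$
\omega_{b+1}\ge\omega_b/2,\qquad\sum_b\omega_b=+\infty.\tag{4.3}
$$

Let $N=N_0^3$. We generate positions $s_j\in[0,2)$ and depths $\varepsilon_j$ in blocks of $N$ steps, starting from $(s_0,\varepsilon_0)=(0,\Lambda)$. Suppose that block $b$ starts at $(s,\varepsilon)=(s_{Nb},\varepsilon_{Nb})$.

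* The block is *vertical* if $\varepsilon>\omega_b$, or if $s\in\{0,\frac12\}$ and no vertical block has yet been made at this position in the current lap. The position stays fixed, and the depth decreases to $\varepsilon/4$ in $N$ equal steps.
* Otherwise the block is *horizontal*. The depth stays fixed, and the position increases by $c_0\varepsilon$ in $N$ equal steps. Position $2$ is identified with $0$ and begins a new *lap*.

The increments $c_0\varepsilon$ are nonincreasing powers of $\frac12$. Hence each block starts at a multiple of its own $c_0\varepsilon$, and no block passes over $\frac12$, $1$, or $2$.

We make one modification. In the horizontal block ending at $1$, all positions greater than $1-c_0\varepsilon/N_0$ are replaced by $1$. The resulting longer step is called the *jump* of the lap.

**Lemma 4.3.** *There are infinitely many laps, $\varepsilon_j\to0$, $\varepsilon_j\ge2^{-j-2}$, and $\sup_b\varepsilon_{Nb}/\omega_b<\infty$.*

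*Proof.* If some lap never ends, then eventually vertical blocks occur only when $\varepsilon_{Nb}>\omega_b$. So $\varepsilon_{Nb}\ge\min\{c,\omega_b/4\}$ for some $c>0$, and $\sum_b\varepsilon_{Nb}=\infty$. The vertical blocks contribute a geometric series to this sum. The horizontal blocks therefore cover an infinite distance, a contradiction.

Each lap contains a vertical block, so $\varepsilon_j\to0$. Also $\varepsilon_j\ge4^{-1-j/N}\ge2^{-j-2}$. Finally, the ratio $\varepsilon_{Nb}/\omega_b$ is at least halved in the next block if it exceeds $1$, and is at most doubled otherwise. ∎

Call $j$ a *climbing index* if $s_j<1$, and an *edge index* otherwise.

For a climbing index, write $s_j=(1-\theta)s^-+\theta s^+$, where $s^\pm$ are the end positions of its block. If $s_j$ is itself an end position, take $s^\pm=s_j$. Define

$$
\zeta_j=\tfrac12\theta(1-\theta)\|w(s^+)-w(s^-)\|^2,\qquad
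v_j=(1-\theta)\gamma(s^-)+\theta\gamma(s^+)-(\varepsilon_j+\zeta_j)\nu,\qquad A_j=\{v_j\}.
$$

Then $\zeta_j\le\frac18\min\{\varepsilon_j,1\}$ and $f_1(v_j)=s_j/2-\varepsilon_j$.

For an edge index, define

$$
v_j=p+(s_j-1)(q-p)-\varepsilon_j\nu,\qquad q_j=q-\varepsilon_j\nu,\qquad A_j=[v_j,q_j].
$$

In both cases,

$$
A_j\subset S-[0,2\varepsilon_j]\nu,\qquad f_1\ge-\varepsilon_j\ \text{ on }A_j.\tag{4.4}
$$

Moreover, every point of $A_j$ is within $\|v_{j+1}-v_j\|$ of $A_{j+1}$.

Until $N_0$ is fixed, all constants are independent of $N_0$ and $\{\omega_b\}$. If $j$ belongs to lap $\ell$, put $U_j=\frac12(\ell+\min\{s_j,1\})-\varepsilon_j$. This sequence is nondecreasing. By Lemma 4.2(a), there is a constant $K$ such that

$$
U_{j+1}-U_j+\sqrt{\varepsilon_j}\,\|v_{j+1}-v_j\|\le
\begin{cases}K\varepsilon_j/N_0&\text{if the step is a jump},\\ K\varepsilon_j/N&\text{otherwise.}\end{cases}\tag{4.5}
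$$

The next lemma shows that, to first order, $f_1$ increases sharply from $A_j$ toward the rest of the spiral. It also bounds what can be gained by moving back. Set $a_0=4(R_0+1)$, and for $j\ge1$ set

$$
a_j=\begin{cases}c_1\sqrt{\varepsilon_j}/N_0&\text{if }0<s_j<1,\\ c_1\sqrt{\varepsilon_j}&\text{otherwise.}\end{cases}
$$

**Lemma 4.4.** *For a sufficiently small constant $c_1\in(0,1]$, there are concave, uniformly Lipschitz functions $T_j$ such that*

(a) *$D(P_{A_j}(x),x)-a_j\operatorname{dist}(x,A_j)\ge T_j(x)$ for all $x$;*

(b) *$T_j\ge0$ on $S$ and on $A_i$ for all $i\ge j$;*

(c) *$T_j\ge-\sum_{u=i}^{j-1}\big(U_{u+1}-U_u+\sqrt{\varepsilon_u}\,\|v_{u+1}-v_u\|\big)$ on $A_i$ for all $i<j$.*

*Proof.* Write $\varepsilon=\varepsilon_j$ and $v=v_j$, and let $X$ be the set of points above $S-\frac\varepsilon2\nu$. By (4.4), $X$ contains $S$ and every $A_i$ with $\varepsilon_i\le\varepsilon/4$.

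*Case 1: $j$ is a climbing index.* Put $T_j(x)=D(v,x)-a_j\|x-v\|$, so that (a) is an identity.

Let $x\in A_i$ with $i<j$. Then $f_1(x)-f_1(v)\ge U_i-U_j$: this is an equality within a lap, and follows from (4.4) for earlier laps. Also $\|x-v\|\le\sum_{u=i}^{j-1}\|v_{u+1}-v_u\|$, and $a_j\le\sqrt{\varepsilon_u}$ for $u<j$. With (4.1), this proves (c).

We turn to (b), first for $j=0$. In the first block, $D(v_0,x)=\Lambda\|x-v_0\|$. All other points concerned lie in $X$ and within $R_0$ of $v_0$. For them, $\psi(0,\cdot)\ge0$ gives $D(v_0,x)\ge\Lambda/2\ge a_0R_0$.

Now let $j\ge1$. Put $a=\sqrt\varepsilon$ if $s_j=0$, and $a=\sqrt\varepsilon/N_0$ otherwise. By (4.1), $\|x-v\|\le|D(v,x)|+C\|x'-v'\|$. It therefore suffices to prove that

$$
D(v,x)\ge ca\|x'-v'\|\tag{4.6}
$$

for the points in (b). This inequality is preserved under convex combinations of points $x$, and under passing to a point above $x$.

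Let $\tilde p=p-\tilde\varepsilon\nu$, where $\tilde\varepsilon$ is the depth at the jump of the current lap. It is enough to check (4.6) for three kinds of points:

1. the later climbing points of the current lap, and $\tilde p$;
2. the points $\gamma(t)-\frac\varepsilon2\nu$, $0\le t\le1$;
3. the point $q-\varepsilon\nu$, if $s_j\ge\frac12$.

Indeed, all sets after the first block of the next lap lie in $X$. That block and the edge sets of the current lap lie above $[\tilde p,q-\varepsilon\nu]$. If $s_j<\frac12$, they also lie in $X$, because of the vertical block at $\frac12$.

Let $x$ be of the first kind, with position $s\ge s_j$. If its depth is at most $\varepsilon/4$, then

$$
D(v,x)\ge\tfrac34\varepsilon+\tfrac12\|x'-v'\|^2\ge\sqrt\varepsilon\,\|x'-v'\|.
$$

Otherwise, all horizontal blocks between $v$ and $x$ have length at least $c_0\varepsilon/4$. The linear interpolant of $w$ has speed at most $C/\sqrt\varepsilon$ on these blocks. Hence $D(v,x)\ge\frac12(s-s_j)\ge c\sqrt\varepsilon\,\|x'-v'\|$.

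For the other two kinds, we use the identity

$$
D(v,\gamma(t)-\varepsilon\nu)=\tfrac12(t-s_j)+\tfrac12\|w(t)-v'\|^2=(1-\theta)\psi(s^-,t)+\theta\psi(s^+,t)-\zeta_j.\tag{4.7}
$$

Suppose first that $s^+-t\le1-\kappa$. By (4.2) and convexity, (4.7) is at least

$$
\max\{\tfrac14\|w(t)-v'\|^2,\ \tfrac12|s_j-t|\}-\zeta_j .
$$

For a point of the second kind, this gives $D(v,x)\ge\frac38\varepsilon+\frac14\|x'-v'\|^2$. For the third kind, $t=0$, and it gives $D(v,x)\ge\frac18$. Both imply (4.6), since $\varepsilon$ and $\|x'-v'\|$ are bounded.

Suppose next that $s^+-t>1-\kappa$. Then $t<\kappa$ and $s^->1-2\kappa$, so in particular $s_j>0$. By Lemma 4.2(c),

$$
\langle e,w(t)-v'\rangle\ge1+g,\qquad\text{where } g=(1-\theta)\sqrt{1-s^-}+\theta\sqrt{1-s^+}.
$$

Thus (4.7) is at least $g$. We have $1-s^-\ge c_0\varepsilon$. Moreover, either $1-s^+\ge c_0\varepsilon$, or $\theta\le1-1/N_0$ by the definition of the jump. So $g\ge\sqrt{c_0\varepsilon}/N_0$, and (4.6) follows again.

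*Case 2: $j$ is an edge index.* Let $l=s_j-1$, and extend $A_j$ backward to the segment

$$
\tilde A_j=\big[\,p+\min\{l,\sqrt\varepsilon\}(q-p)-\varepsilon\nu,\ q_j\big].
$$

Put

$$
\Theta(x)=\min\{h(x)-h(q_j),\ D(q_j,x)\},\qquad T_j(x)=\Theta(x)-a_j\operatorname{dist}(x,\tilde A_j).
$$

To prove (a), let $z=P_{A_j}(x)$ and $t=\langle e,x'\rangle$. If $t\ge l$, the distances from $x$ to $A_j$ and $\tilde A_j$ agree, and $D(z,x)$ is one of the two terms defining $\Theta(x)$. If $t<l$, then

$$
D(z,x)=h(x)-h(q_j)+l(l-t).
$$

In this case either $\tilde A_j=A_j$, or else $l>\sqrt\varepsilon\ge a_j$ and $\operatorname{dist}(x,A_j)\le\operatorname{dist}(x,\tilde A_j)+l-t$. This proves (a).

For (b), note that each $A_i$ with $i\ge j$ lies above $A_j$ or in $X$. The function $T_j$ vanishes on $A_j$ and is nondecreasing in the direction $\nu$. By concavity, it remains to consider $x=\gamma(t)-\frac\varepsilon2\nu$. With $\bar t=\min\{t,1-t\}$, (4.2) and Lemma 4.2(a) give

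$$
\Theta(x)=\tfrac\varepsilon2+\min\{\psi(1,t),\psi(0,t)\}\ge\tfrac12(\varepsilon+\bar t\,),\qquad
\operatorname{dist}(x,\tilde A_j)\le C\big(\sqrt\varepsilon+\sqrt{\bar t}\,\big).
$$

Hence $T_j(x)\ge0$ if $c_1$ is small.

For (c), let $x\in A_i$ with $i<j$. By (4.1) and (4.4), $D(q_j,x)\ge\varepsilon-\varepsilon_i\ge U_i-U_j$. If $i$ is an edge index, then $h(x)-h(q_j)=\varepsilon-\varepsilon_i$. If it is a climbing index, then $h(x)\ge f_1(x)$ gives

$$
h(x)-h(q_j)\ge\tfrac12(s_i-1)+\varepsilon-\varepsilon_i\ge U_i-U_j .
$$

So $\Theta(x)\ge U_i-U_j$. The distance term is bounded as in Case 1. ∎

We can now fix $N_0$. Put $\Delta_j=K\varepsilon_j/N$. Let $\pi_j=4K\varepsilon_j/N_0$ for edge indices and $\pi_j=0$ for climbing indices, and define

$$
r_j=8(3\Delta_j+\pi_j)/a_j .
$$

Then $r_j\le C\sqrt{\varepsilon_j}/N_0^2$ for climbing indices, and $r_j\le C\sqrt{\varepsilon_j}/N_0$ for edge indices. We choose $N_0$ so large that, for all $j$,

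$$
r_j\le a_j/4,\qquad 2r_j+\|v_{j+1}-v_j\|\le a_{j+1}/4.\tag{4.8}
$$

The first inequality is immediate for large $N_0$. For the second, suppose that $0<s_{j+1}<1$. Then $j$ is a climbing index and the step is not a jump, so the left side is at most $C\sqrt{\varepsilon_j}/N_0^2$ and the right side is at least $c\sqrt{\varepsilon_j}/N_0$. In all other cases, the corresponding bounds are $C\sqrt{\varepsilon_j}/N_0$ and $c\sqrt{\varepsilon_j}$.

We next define $f_2$. Let $\chi\in(0,\frac12]$ be a small number, fixed below. By (1.2), we can choose indices $k_{-1}<k_0<k_1<\cdots$ such that, for all $j\ge-1$,

$$
\sigma_{k_{j+1}}\le\tfrac12\sigma_{k_j},\qquad \sum_{k_j\le k<k_{j+1}}\sigma_k\ge4\bar\mu,\qquad \sigma_k+\beta_k\le\chi2^{-j}\ \text{ for }k\ge k_j.\tag{4.9}
$$

We call $\{k_j,\dots,k_{j+1}-1\}$ *window $j$*. Set

$$
\eta_j=\sum_{u\ge j}\sigma_{k_{u+1}}\Delta_u,\qquad
E=\operatorname{conv}\Big((S\times\{0\})\cup\bigcup_{j\ge0}(A_j\times\{\eta_j\})\Big),
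$$

$$
f_2(x)=\min\big\{\eta+\tfrac12\|x-y\|^2\ \big|\ (y,\eta)\in E\big\}.\tag{4.10}
$$

The set $E$ is compact, by (4.4) and because $\varepsilon_j,\eta_j\to0$. Thus $f_2$ is the Moreau envelope of a closed convex function with compact domain. It is convex and coercive, and its gradient is $1$-Lipschitz. As every $\eta_j$ is positive, $f_2$ vanishes exactly on $S$.

**Lemma 4.5.** *Let $k$ belong to window $j\ge0$, and let $z=P_{A_j}(x^k)$ and $d=\|x^k-z\|$. Then*

$$
H_k(z)\le-a_jd+d^2+\pi_j+2\Delta_j+C\sigma_k ,
$$

*where $C$ does not depend on $\chi$, the windows, or $\{\omega_b\}$.*

*Proof.* We claim that $T_j(y)+\eta/\sigma_k\ge-\pi_j$ on $E$. By concavity and Lemma 4.4(b), only the points $(y,\eta_i)$ with $y\in A_i$ and $i<j$ need checking. By (4.9),

$$
\eta_i/\sigma_k\ge\sum_{u=i}^{j-1}2^{j-1-u}\Delta_u .
$$

By (4.5), each term dominates the corresponding term in Lemma 4.4(c), except possibly when step $u$ is a jump and $j-u\le N$. There is at most one such $u$. If there is one, then $j$ is an edge index and $\varepsilon_u\le4\varepsilon_j$, so the loss is at most $\pi_j$. This proves the claim.

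Let $(y,\eta)$ attain the minimum in (4.10) at $x^k$, and let $L$ be a common Lipschitz constant of the $T_j$. Then

$$
T_j(x^k)+\frac{f_2(x^k)}{\sigma_k}\ge-\pi_j-L\|x^k-y\|+\frac{\|x^k-y\|^2}{2\sigma_k}\ge-\pi_j-\tfrac12L^2\sigma_k .
$$

Also $f_2(z)\le\eta_j\le2\sigma_{k_{j+1}}\Delta_j\le2\sigma_k\Delta_j$. Finally, (4.1) gives

$$
H_k(z)\le-D(z,x^k)+d^2+\frac{f_2(z)-f_2(x^k)}{\sigma_k}.
$$

Combining these estimates with Lemma 4.4(a) proves the assertion. ∎

**Lemma 4.6.** *There is $B_1$, independent of $\chi$, the windows, and $\{\omega_b\}$, such that every run with $\|x^0\|\le R$ satisfies $\|x^k\|\le B_1$. With a common choice of $B$ in Lemma 2.1, there is also $B_2$, independent of the same data, such that $W_k\le B_2\chi2^{-j}$ whenever $j\ge0$ and $k\ge k_j$.*

*Proof.* Uniformly in these data,

$$
\tfrac12\max\{\|x\|-C,0\}^2\le f_2(x)\le\tfrac12(\|x\|+C)^2,\qquad\|\nabla f_2(x)\|\le\|x\|+C .
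$$

By (2.1) and the convexity of $G_k$, we have $\|x^{k+1}-x^k\|\le2\|\nabla F_{\sigma_k}(x^k)\|/(m\hat\mu)$. So the iterates are uniformly bounded up to the first index $k'$ with $\sigma_{k'}\le\frac14$.

For $k\ge k'$, let $M_k=\max_{k'\le i\le k}\|x^i\|$. Sum the inequalities

$$
F_{\sigma_{i+1}}(x^{i+1})\le F_{\sigma_i}(x^i)-(\sigma_i-\sigma_{i+1})f_1(x^{i+1}),
$$

and use $-f_1(x)\le\|x\|^2+\Lambda^2$. This gives $f_2(x^i)\le F_{\sigma_{k'}}(x^{k'})+\frac14(M_k^2+\Lambda^2)$ for $k'\le i\le k$. The quadratic lower bound on $f_2$ now bounds $M_k$ uniformly.

By (2.4), $\sum_k\delta_k$ is then uniformly bounded as well. Fix $z\in S$ and sum (2.3) over window $j-1$, on which $\sum\tau_k\ge4$. We obtain

$$
\sum\tau_k\,\frac{f_2(x^k)}{\sigma_k}\le B_3\sum\tau_k
$$

with a uniform constant $B_3$. Hence $f_2(x^k)\le B_3\sigma_k$ for some $k$ in that window. The bound on $W_k$ follows from (4.9) and the monotonicity of $\{W_k\}$. ∎

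*Proof of Theorem 4.1.* We have $a_j\le C\sqrt{\varepsilon_j}$, $r_j\ge c\sqrt{\varepsilon_j}/N$, and $\varepsilon_j\ge2^{-j-2}$. By Lemma 4.6 and (4.9), we can therefore fix $\chi$, independently of the windows and of $\{\omega_b\}$, so that every run with $\|x^0\|\le R$ satisfies

$$
C\sigma_k+\beta_k\big(1+\operatorname{dist}(x^k,A_j)\big)\le\Delta_j,\qquad \tau_ka_j\le r_j,\qquad \frac{2W_k}{m\hat\mu}\le\frac34r_j^2,\qquad W_k\le\frac12
$$

for all $j\ge0$ and $k\ge k_j$. Here $C$ is the constant of Lemma 4.5.

We show by induction that

$$
\operatorname{dist}(x^{k_j},A_j)\le a_j/4\quad\text{for all }j\ge0.\tag{4.11}
$$

For $j=0$, the bound $f_2(x^{k_0})\le\frac12$ and (4.10) give $\|x^{k_0}-v_0\|\le R_0+1=a_0/4$.

Assume (4.11) for some $j$. Write $a=a_j$ and $r=r_j$, and put

$$
d_k=\operatorname{dist}(x^k,A_j),\qquad V_k=\Big(d_k^2+\frac{2W_k}{m\hat\mu}\Big)^{1/2}.
$$

Then $V_{k_j}\le a/2$ by (4.8). In window $j$, Lemmas 2.1 and 4.5 give

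$$
V_{k+1}^2\le V_k^2+2\tau_k\big(-ad_k+d_k^2+ar/8\big).
$$

If $r\le V_k\le a/2$, then $V_k/2\le d_k\le a/2$. The expression in parentheses is then at most $-aV_k/8$, so $V_{k+1}\le V_k-a\tau_k/8$. If $V_k<r$, then $V_{k+1}\le2r\le a/2$.

Since $\sum\tau_k\ge4$ over the window, $V_k$ falls below $r$ at some point and afterwards stays at most $2r$. Therefore

$$
d_k\le a_j/2\ \text{ throughout window }j,\qquad d_{k_{j+1}}\le2r_j.\tag{4.12}
$$

Every point of $A_j$ is within $\|v_{j+1}-v_j\|$ of $A_{j+1}$, so (4.8) gives (4.11) for $j+1$.

We now identify the accumulation points. We have $a_j\to0$. For a climbing index, $\|v_j-\gamma(s_j)\|\le C\sqrt{\varepsilon_j}$, and for an edge index, $A_j\subset[p,q]-\varepsilon_j\nu$. By (4.12), all accumulation points lie in $\Gamma$.

The climbing positions of late laps become dense in $[0,1]$, so every $\gamma(s)$ is an accumulation point. During the edge windows of a late lap, the run starts near $p$, ends near $q$, and stays near $[p,q]$. Its steps tend to zero by Proposition 3.1. Hence every point of $[p,q]$ is an accumulation point too. This proves (i) for any sequence satisfying (4.3), for example $\omega_b=1/(b+1)$.

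It remains to prove (iii). From here on, constants may depend on all the data. Under the assumptions of (iii), (4.9) holds with $k_j+1=QP^{j+1}$, where $P$ is an integer with $P^\alpha\ge2$ and $\sigma_0\log P\ge4\bar\mu$, and $Q$ is a sufficiently large integer. With $M=4P^N$, we then have

$$
\eta_{Nb}\ge\sigma_{k_{Nb+1}}\Delta_{Nb}\ge cM^{-b}
$$

for every choice of $\{\omega_b\}$.

Take $t_b=t_0M^{-2b}$ and $\omega_b=\omega(t_b)$. For small $t_0$, slow variation gives $\omega_{b+1}\ge\omega_b/2$. The failure of (1.4) gives $\sum_b\omega_b=\infty$. So (4.3) holds.

For every $J$ and every $(y,\eta)\in E$,

$$
\operatorname{dist}(y,S)\le C\varepsilon_J+C\eta/\eta_J .
$$

Indeed, this holds on the sets generating $E$, by (4.4) for indices $i\ge J$ and because $\eta_i\ge\eta_J$ for $i<J$. It extends to $E$ by convexity.

Now let $t=f_2(x)\in(t_b,t_{b-1}]$ with $b\ge1$, and take $J=Nb$. By (4.10) and Lemma 4.3,

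$$
\operatorname{dist}(x,S)\le C\omega_b+CtM^b+\sqrt{2t}\le C\omega_b+CM^{-b}\le C\omega_b\le C\omega(t),
$$

where we used $\omega_b\ge2^{-b}\omega_0$. On a bounded set, (1.3) is trivial at points where $f_2(x)=0$ or $f_2(x)>t_0$. This proves (iii). ∎

The example is not caused by $f_1$ being unbounded below. The function $\max\{f_1,-\Lambda\}$ is $1$-weakly convex and agrees with $f_1$ on $S$ and on every $A_j$. Substituting it for $f_1$ can only decrease $H_k(z)$ at the points $z$ used above, and uniform boundedness of the runs then follows from (2.4). So (i)–(iii) also hold for this upper level function.

## 5. Concluding remarks.

For convex problems, one descent step per weight needs no regularity of the lower level. With a weakly convex upper level, this remains true for bounded runs in dimensions up to three, and fails from dimension four on. The Dini condition (1.4) restores it in every dimension. For the power weights and tolerances of Theorem 4.1(iii), no slowly varying modulus violating that condition does so.

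The positive results concern values and accumulation points; they do not assert that the iterates converge to a single point. The function $f_2$ in the example depends on the weights, which are fixed in advance. Rules that lower the weight only after a stationarity test are not covered by Theorem 4.1.
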